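# Local Inference Rules over Boolean Set Terms Cannot Replace Venn Regions in Cardinality Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for finite sets with cardinality reduce their input to integer arithmetic, in the worst case by giving a variable to each of the $2^n$ Venn regions of $n$ sets. Cristiá and Rossi avoid this on many inputs by means of inference rules. They ask whether some set of rules, applicable in polynomial time, is a decision procedure. In this paper we prove, with no complexity assumption, that the answer is no for rules that mention boundedly many cardinalities and new elements, and whose new sets are Boolean combinations of old sets and singletons of ur-elements. For every $\varepsilon>0$ we give unsatisfiable conjunctions of polynomial length, on $n$ subsets of a universe and their intersections, for which such rules need $2^{(1-\varepsilon)n}$ applications. This holds for every strategy, even when all cardinality-free set reasoning and all arithmetic reasoning are free. The restriction on new sets cannot be dropped. If integer variables may select among sets, then polynomially many inferences reduce every conjunction of Boolean set constraints and linear constraints, with explicitly bounded cardinalities, to linear integer arithmetic.

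## 1 Introduction

Finite sets are a basic modeling tool in software specification, and many verification conditions concern how many elements a set has. The classic decision procedures for such conditions split the sets into Venn regions and pass the sizes of the regions to an integer solver (Ferro et al. 1980; Zarba 2002; Kuncak et al. 2006). Since $n$ sets have $2^n$ regions, practical solvers try to measure as few sets as they can (Suter et al. 2011; Bansal et al. 2018).

Cristiá and Rossi (2021) integrate Zarba's procedure into the Constraint Logic Programming tool $\{log\}$, obtaining a solver for a language called $\mathcal L_{|\cdot|}$. Before enumerating regions, their solver applies *inference rules*, such as the one deriving $|C|\le|A|+|B|$ from $C=A\cup B$, and calls an arithmetic solver on the result. They leave open whether there is a set of such rules, applicable in polynomial time, that decides the language. They expect that there is not (Section 7.4 of their paper).

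NP-hardness does not settle the question. The integer solver already solves an NP-complete problem, and the satisfiability problem for sets with cardinality belongs to NP (Kuncak and Rinard 2007). What is at stake is how many facts about cardinality must pass from the set solver to the integer solver.

In this paper we show that, as long as the measured sets are Boolean terms, almost as many facts may be needed as there are Venn regions. The terms may be arbitrarily complex, and they may be chosen with full knowledge of the formula.

At an abstract level, our formulas use $n$ integer bits to point at one Venn region. They then state, through linear equations on the sizes of small intersections, that this region has $u+1/p$ elements, where $u$ is an integer and $p$ is a prime. We prove that if a solver measures too few sets, then some region can be given such a fractional size while every measured set keeps an integer size.

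The contributions of the paper are the following.

* *a)* Consider rules that mention boundedly many cardinalities and new ur-elements, and whose new sets are Boolean terms. They need $2^{(1-\varepsilon)n}$ applications on explicit formulas of polynomial length with $2^n$ Venn regions (Theorem 3). This answers the question for a class of rules containing those of Cristiá and Rossi.
* *b)* The bound persists if the solver may also infer any valid convex constraint or linear congruence on any number of cardinalities, paying one unit for each cardinality mentioned (Theorem 1). The exponent is optimal up to $\varepsilon$ (Theorem 2).
* *c)* For fixed $r$ large enough in terms of $\varepsilon$, and for infinitely many $n$, describing the possible sizes of the intersections of at most $r$ out of $n$ sets by a mixed-integer program over a convex *cone* takes $2^{(1-\varepsilon)n}$ integer variables. The number of constraints is unrestricted (Theorem 4).
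* *d)* If terms may depend on integer variables, a polynomial-time inference scheme is complete for flat formulas with explicitly bounded cardinalities (Theorem 5). This class contains the formulas of *a)*.

*Structure of the paper.* Section 2 defines formulas, inferences and rules. Section 3 introduces the hard formulas, and Section 4 gives the algebraic lemma behind their fractional solutions. The lower bound is proved in Section 5 and applied to conic formulations in Section 6. Section 7 presents the positive result and discusses the scope of the model. Section 8 reviews related work and Section 9 concludes. Two routine proofs are in Appendix A.

## 2 Formulas, inferences and rules

In this section we fix the fragment of $\mathcal L_{|\cdot|}$ that we use and say what it means to refute a formula by inferences. Cristiá and Rossi present their inference rules by example, so the general definitions are ours.

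### 2.1 Syntax

**Definition 1 (Flat formulas).** A *flat formula* is a conjunction $\Phi=\Phi_{\mathsf S}\land\Phi_\#\land\Phi_{\mathsf Z}$, where:

* $\Phi_{\mathsf S}$ is a conjunction of constraints $un(A,B,C)$, $inters(A,B,C)$ and $A\parallel B$ on set variables, meaning $C=A\cup B$, $C=A\cap B$ and $A\cap B=\emptyset$;
* $\Phi_\#$ is a conjunction of constraints $size(A,m)$, with $m$ an integer variable;
* $\Phi_{\mathsf Z}$ is a conjunction of linear equations and inequalities on integer variables, with coefficients in binary. □

Formulas of this kind are the input of the cardinality solver of $\{log\}$. A solver may derive statements in a much richer language.

**Definition 2 (Terms and assertions).** *Terms* are built with $\cup$, $\cap$ and $\setminus$ from set variables, $\emptyset$, and singletons $\{e\}$ of element variables. A *size* is an expression $\#T$, where $T$ is a term. An *assertion* is a Boolean combination of:

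* *set atoms* $T=T'$;
* *arithmetic atoms* $Q(t_1,\dots,t_j)$, where $Q$ is any relation on the integers and each $t_i$ is an integer variable or a size. □

Membership, inclusion, disjointness and equality of elements can all be written as set atoms. We read $size(A,m)$ as $\#A=m$.

### 2.2 Semantics

**Definition 3 (Interpretations).** Fix an infinite collection of ur-elements. An *interpretation* assigns finite sets of ur-elements to set variables, ur-elements to element variables, and integers to integer variables. It interprets $\#$ as an arbitrary function from finite sets to $\mathbb Z$. It is *standard* if $\#$ is the cardinality function. □

A flat formula is satisfiable in the usual sense exactly when a standard interpretation satisfies it. Nonstandard interpretations model a solver that knows everything about the set operations and about the integers, but must be told how the two are connected.

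### 2.3 Inferences

**Definition 4 (Refutations).** Let $\lambda_1,\dots,\lambda_j$ be assertions whose set variables occur in $\Phi$. A variable of $\lambda_i$ is *fresh* if it occurs neither in $\Phi$ nor in an earlier assertion. We call $\lambda_i$ a *sound inference* if every standard interpretation satisfying $\Phi_{\mathsf S}$ can be changed on the fresh variables of $\lambda_i$ so as to satisfy $\lambda_i$.

A sequence of sound inferences is a *refutation* of $\Phi$ if no interpretation, standard or not, satisfies $\Phi\land\lambda_1\land\dots\land\lambda_j$. □

Sound inferences preserve satisfiability, so a formula with a refutation is unsatisfiable. An inference can use facts other than $\Phi_{\mathsf S}$ by stating them as hypotheses.

If $\Phi$ is unsatisfiable, the single inference $\lnot(\Phi_\#\land\Phi_{\mathsf Z})$ refutes it. Hence, inferences that mention many sizes have to be charged for.

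**Definition 5 (Cost).** An inference is *convex* or *modular* if it has no fresh variables and has the form
$$\Gamma\Rightarrow Q(\#T_1,\dots,\#T_w),$$
where $\Gamma$ is a Boolean combination of set atoms and $Q$ is, respectively, the set of integer points of a convex set or a linear congruence. Such an inference costs $w+1$.

Any other inference is *general*. If it has $w$ distinct sizes and $f$ fresh element variables, it costs $2^w+f$. The cost of a refutation is the sum of the costs of its inferences. □

Nothing is charged for the length of terms, for set atoms, for integer variables, or for checking the final contradiction.

**Example 1.** The union bound, the inclusion–exclusion formula and the Bonferroni inequalities are convex inferences. So is the statement that the matrix $(\#(T_i\cap T_j))_{i,j}$ is positive semidefinite. The inference $\#(T\mathbin\triangle T')\equiv\#T+\#T'\pmod 2$ is modular. The inference $\#T\ge1\Rightarrow e\in T$, with $e$ fresh, is general and costs 3. □

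### 2.4 Inference rules

**Definition 6 (Explicit rules).** A *rule* has the form $\Gamma\longrightarrow\Delta_1\lor\dots\lor\Delta_j$, where $\Gamma$ and the $\Delta_i$ are conjunctions of assertions. The variables not occurring in $\Gamma$ are fresh.

The rule is *explicit* if each fresh set variable can be replaced by a term, in the set variables of $\Gamma$ and the element variables of the rule, so that the result is sound. That is, every standard interpretation satisfying $\Gamma$ can be changed on the fresh element and integer variables so as to satisfy some $\Delta_i$.

The *width* of the rule is its number of distinct sizes plus its number of fresh element variables. □

**Example 2.** The inference rules of Cristiá and Rossi for union and intersection have no fresh set variables, and have width 3. The rule
$$e\in A\land size(A,m)\longrightarrow A=\{e\}\cup N\land e\notin N\land size(N,m')\land m=m'+1$$
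is explicit, with $N=A\setminus\{e\}$. On the contrary, a rule that picks a subset of $A$ with $j$ elements, for a variable $j$ with $0\le j\le\#A$, is not explicit. □

A *derivation* is a finite tree of conjunctions with root $\Phi$. At each inner node a rule is applied whose left-hand side occurs in that node, and its fresh variables are new to the whole tree. The $i$th child adds $\Delta_i$.

The derivation is *closed* if no interpretation satisfies any of its leaves. This is the case, in particular, if the integer constraints of every leaf are unsatisfiable. The set of rules may be infinite, and no strategy is prescribed.

**Lemma 1 (From derivations to refutations).** *A closed derivation with $q$ applications of explicit rules of width at most $w$ yields a refutation of cost at most $q\,2^w$.*

*Proof.* List the applications with parents before children, and successively replace the fresh set variables by their terms. Each application becomes a sound inference $\Gamma\Rightarrow\Delta_1\lor\dots\lor\Delta_j$. If it has $a$ sizes and $f$ fresh element variables, it costs at most $2^a+f\le2^{a+f}\le2^w$.

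Suppose that an interpretation satisfies $\Phi$ and all these inferences. Give each fresh set variable the value of its term. The interpretation satisfies the root, and it satisfies a child of every inner node that it satisfies. So it satisfies a leaf, which is a contradiction. □

## 3 $\Phi_{r,p}$: a family of hard formulas

Let $r\ge3$ be odd and let $p$ be an odd prime. Put
$$n=(r+1)p-1,\qquad B=4^n,\qquad\mathcal I=\{I\subseteq\{1,\dots,n\}:|I|\le r\},\qquad k=|\mathcal I|.$$

Write $d(x,y)$ for the Hamming distance on $\{0,1\}^n$, and define
$$F_y=\{x\in\{0,1\}^n:2p\text{ divides }d(x,y)\},\qquad P(d)=\prod_{i=1}^{(r-1)/2}(2ip-d).$$

The multiples of $2p$ in $[0,n]$ are $0$ and the roots of $P$. Hence, the polynomial $dP(d)^2$ is nonnegative at $d=d(x,y)$, and it vanishes exactly when $x\in F_y$. Its degree is $r$.

### 3.1 The formulas

The formula has a set variable $A_I$ and integer variables $m_I,z_I$ for each $I\in\mathcal I$. It also has integer variables $y_1,\dots,y_n$ and $u$. We write $U$ for $A_\emptyset$ and $A_i$ for $A_{\{i\}}$.

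For $E\subseteq J\in\mathcal I$, consider the linear expressions
$$c_{J,E}=\sum_{E\subseteq I\subseteq J}(-1)^{|I\setminus E|}m_I,\qquad a_{J,E}=\sum_{i\in E}y_i+\sum_{i\in J\setminus E}(1-y_i).$$

A polynomial $f\in\mathbb Z[d]$ of degree at most $r$ can be written as $f(d)=\sum_{j\le r}f_j\binom dj$ with $f_j\in\mathbb Z$. We associate with it the linear expression
$$\langle f\rangle=\sum_{J\in\mathcal I}f_{|J|}\,z_J.$$

**Definition 7 (The formula $\Phi_{r,p}$).** The set constraints are $un(A_i,U,U)$ for each $i$, and $inters(A_{I\setminus\{i\}},A_i,A_I)$ for $|I|\ge2$ and $i=\max I$. The size constraints are $size(A_I,m_I)$ for $I\in\mathcal I$. The integer constraints are:
$$m_I\le B\quad(I\in\mathcal I),\qquad0\le y_i\le1\quad(1\le i\le n),\tag{1}$$
$$-B\,a_{J,E}\le z_J-c_{J,E}\le B\,a_{J,E}\quad(E\subseteq J\in\mathcal I),\tag{2}$$
$$\langle dP^2\rangle=0,\tag{3}$$
$$\langle P\rangle=P(0)\,u+P(0)/p.\tag{4}$$
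□

Note that $p$ divides $P(0)$. For fixed $r$, the formula has length $O(n^{r+1})$ and can be written down in polynomial time. Its set constraints say only that $A_i\subseteq U$ and $A_I=\bigcap_{i\in I}A_i$ for nonempty $I$. So $U$ has $2^n$ Venn regions.

**Example 3.** For $r=3$ we have $n=4p-1$ and $P(d)=2p-d$. As we show next, (3) says that the membership pattern of every element is at distance $0$ or $2p$ from $y$. In turn, (4) says that the sum of $2p-d$ over all elements is congruent to $2$ modulo $2p$. □

### 3.2 The formulas are unsatisfiable

A *weighting* is a function $\mu:\{0,1\}^n\to\mathbb Q_{\ge0}$. We write $\mu(X)=\sum_{x\in X}\mu(x)$. The *margins* of $\mu$ are the numbers
$$\mu(\{x:x_i=1\text{ for all }i\in I\}),\qquad I\in\mathcal I.$$

The *pattern* of an element of $U$ is the vector in $\{0,1\}^n$ recording which $A_i$ contain it. Counting the elements of each pattern gives an integer weighting whose margins are the numbers $|A_I|$.

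The following lemma is proved in Appendix A.

**Lemma 2 (Moments).** *Let the $m_I$ be the margins of a weighting $\mu$, and let $y\in\{0,1\}^n$. Constraints (2) imply*
$$z_J=c_{J,\{i\in J\,:\,y_i=0\}}\qquad(J\in\mathcal I).\tag{5}$$
*Conversely, (5) implies (2) if $m_\emptyset\le B$. Under (5), for every $f\in\mathbb Z[d]$ of degree at most $r$,*
$$\langle f\rangle=\sum_x\mu(x)\,f(d(x,y)).$$

**Lemma 3 (The selected region).** *Let the $m_I$ be the margins of $\mu$, let $y\in\{0,1\}^n$, and assume (5). Then (3) and (4) hold if and only if $\mu$ vanishes outside $F_y$ and $\mu(y)=u+1/p$. In particular, $\Phi_{r,p}$ is unsatisfiable.*

*Proof.* By Lemma 2, $\langle dP^2\rangle$ is a sum of nonnegative terms, and it is zero exactly when $\mu$ vanishes outside $F_y$. In that case $\langle P\rangle=P(0)\mu(y)$, because $P(d(x,y))=0$ for $x\in F_y\setminus\{y\}$. Since $P(0)\ne0$, (4) becomes $\mu(y)=u+1/p$.

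A standard interpretation satisfying $\Phi_{r,p}$ would give an integer weighting with this property, which is impossible. □

## 4 Fractional solutions

Now we show that a short list of integrality conditions cannot rule out the weight $1/p$ for every $y$. Let $H$ be the binary entropy function, and put
$$\beta=\frac{2^{n-1}}{\sum_{i<p}\binom ni}\ \ge\ 2^{\left(1-H\left(\frac1{r+1}\right)\right)n-1}.\tag{6}$$
The inequality is the usual entropy estimate, which applies because $p-1\le n/(r+1)$.

The next lemma is the dual form of a minrank bound for a graph of Frankl–Wilson type. The rank argument that proves it is classical (see Section 8).

**Lemma 4 (Dependence modulo $p$).** *Let $g_1,\dots,g_s:\{0,1\}^n\to\mathbb Z$, with $s<\beta$. Then there are $y\in\{0,1\}^n$ and $\nu:\{0,1\}^n\to\{0,\dots,p-1\}$ such that $\nu$ vanishes outside $F_y$, $\nu(y)=1$, and*
$$\sum_x\nu(x)g_j(x)\equiv0\pmod p\qquad(1\le j\le s).$$

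*Proof.* Let $X$ be the set of the $2^{n-1}$ vectors of even weight. Put $G(x)=(g_1(x),\dots,g_s(x))\in\mathbb F_p^s$. It suffices to find $y\in X$ such that $G(y)$ lies in the span of $\{G(x):x\in F_y\setminus\{y\}\}$, since the coefficients of that dependence give $\nu$.

Suppose there is no such $y$. Then each $y\in X$ has a linear form $L_y$ on $\mathbb F_p^s$ with $L_y(G(y))=1$ and $L_y(G(x))=0$ for all $x\in F_y\setminus\{y\}$. Define two $X\times X$ matrices over $\mathbb F_p$:
$$V(y,x)=L_y(G(x)),\qquad W(y,x)=1-d(x,y)^{p-1}.$$

The rank of $V$ is at most $s$. For fixed $y$, the distance $d(x,y)$ is an affine function of $x\in\{0,1\}^n$. So each row of $W$ is a multilinear polynomial in $x$ of degree less than $p$, and the rank of $W$ is at most $\sum_{i<p}\binom ni$.

Distances within $X$ are even and $p$ is odd. By Fermat's little theorem, $W(y,x)$ is therefore $1$ if $x\in F_y$ and $0$ otherwise. Hence, the entrywise product of $V$ and $W$ is the identity matrix.

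This product is a submatrix of the Kronecker product $V\otimes W$, whose rank is the product of the two ranks. Thus $2^{n-1}\le s\sum_{i<p}\binom ni$, contrary to $s<\beta$. □

## 5 Explicit rules of bounded width are not a polynomial-time decision procedure

In this section we turn the function $\nu$ of Lemma 4 into an interpretation that satisfies the formula together with everything a solver has inferred.

**Theorem 1 (Lower bound).** *Every refutation of $\Phi_{r,p}$ has cost at least $\beta-k$.*

*Proof.* Take a sequence of sound inferences of total cost less than $\beta-k$. We construct an interpretation $\sigma$ satisfying $\Phi_{r,p}$ and all of them.

*Choice of $y$ and $\nu$.* Associate a set $T^\circ\subseteq\{0,1\}^n$ with each term $T$. Put
$$A_I^\circ=\{x:x_i=1\text{ for all }i\in I\},\qquad\emptyset^\circ=\{e\}^\circ=\emptyset,$$
and let $(\cdot)^\circ$ commute with $\cup$, $\cap$ and $\setminus$. Collect the following integer functions on $\{0,1\}^n$:

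* the indicators of the $k$ sets $A_I^\circ$;
* for each general inference with sizes $\#T_1,\dots,\#T_w$, the indicators of the at most $2^w$ cells into which $T_1^\circ,\dots,T_w^\circ$ divide $\{0,1\}^n$;
* for each convex or modular inference, the indicators of its sets $T_i^\circ$;
* for each modular inference with conclusion $\sum_ib_i\,\#T_i\equiv b_0\pmod q$, the function $\lfloor\gamma/q\rfloor$, where $\gamma=\sum_ib_i\mathbf 1_{T_i^\circ}$.

There are fewer than $\beta$ functions. Let $y$ and $\nu$ be given by Lemma 4. Then $p$ divides $\nu(T^\circ)$ whenever $\#T$ occurs in the formula or in an inference.

*The sets and the function $\#$.* For each $x\in F_y$, put $2^n+1$ elements of pattern $x$ into $U$. There are no elements of other patterns. This defines the sets $A_I$ and satisfies the set constraints.

For each $x\in F_y$, call one element $h_x$ of pattern $x$ *heavy*. All other ur-elements, inside or outside $U$, are *light*. For a finite set $S$, define
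$$\#S=|S|+\frac1p\sum_{x\,:\,h_x\in S}\nu(x)$$
if this number is an integer, and $\#S=0$ otherwise.

Element variables will denote light elements only. By the bound on the cost, there are fewer than $2^n$ of these variables. Call an element *anonymous* if none of the element variables assigned so far denotes it.

An anonymous element of pattern $x$ belongs to $T$ exactly when $x\in T^\circ$. An anonymous element outside $U$ belongs to no term. Heavy elements are anonymous, so every size that occurs satisfies
$$\#T=|T|+\nu(T^\circ)/p.\tag{7}$$

*Enlargements.* Let $\kappa:\{0,1\}^n\to\mathbb N$ vanish outside $F_y$. Write $\sigma+\kappa$ for the *standard* interpretation obtained from $\sigma$ by adding $\kappa(x)$ new anonymous elements of pattern $x$, for each $x$. It has three properties:

1. It satisfies the set constraints of the formula.
2. It satisfies the same set atoms as $\sigma$, because each added element belongs to the same terms as some $h_x$.
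3. It gives $T$ the size $|T|+\kappa(T^\circ)$, where $|T|$ is computed in $\sigma$.

*The formula holds.* Consider the weighting with $\mu(x)=2^n+1+\nu(x)/p$ on $F_y$ and $\mu(x)=0$ elsewhere. By (7), its margins are the integers $\#A_I$, which we assign to the $m_I$. Since $|F_y|\le2^{n-1}$, its total weight is at most $2^{n-1}(2^n+2)\le B$.

Assign the bits of $y$ to the $y_i$, define the $z_J$ by (5), and put $u=2^n+1$. Then (1) holds, and (2) holds by Lemma 2. Constraints (3) and (4) hold by Lemma 3, because $\mu(y)=u+1/p$.

*The inferences hold.* We treat them in order, choosing values for the fresh variables as they appear. These choices do not affect the formula or the earlier inferences.

Consider a general inference with sizes $\#T_1,\dots,\#T_w$. For each of its cells $C$, the number $\nu(C)/p$ is a nonnegative integer. If it is positive, choose one $x\in C\cap F_y$ and put $\kappa(x)=\nu(C)/p$. Let $\kappa$ be zero elsewhere. Then
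$$\kappa(T_i^\circ)=\nu(T_i^\circ)/p\qquad(1\le i\le w).\tag{8}$$

By soundness and property 1, some values of the fresh variables make the inference true in $\sigma+\kappa$. Each pattern in $F_y$ has $2^n$ light elements in $\sigma$, and there are fewer than $2^n$ element variables. So there is a permutation of the elements of each pattern in $\sigma+\kappa$ that fixes the values of the old element variables and sends the values of the fresh ones to light elements of that pattern in $\sigma$. Such a permutation preserves every $A_I$, and hence the truth of the inference.

Adopt the resulting values in $\sigma$. The added elements are now anonymous, so properties 2 and 3 apply. Together with (7) and (8), they show that every atom of the inference has the same truth value in $\sigma$ as in $\sigma+\kappa$. So $\sigma$ satisfies the inference.

Now consider a convex or modular inference $\Gamma\Rightarrow Q(\#T_1,\dots,\#T_w)$. We may assume that $\sigma$ satisfies $\Gamma$. By properties 1 and 2 and soundness, every enlargement then satisfies the conclusion.

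If the inference is convex, take $\kappa=0$ and $\kappa=\nu$. Both $(|T_i|)_i$ and $(|T_i|+\nu(T_i^\circ))_i$ belong to $Q$. By (7), $(\#T_i)_i$ is an integer point of the segment joining them. So it belongs to $Q$.

If the inference is modular, $\kappa=0$ gives $\sum_ib_i|T_i|\equiv b_0\pmod q$. Adding one element of pattern $x\in F_y$ shows that $q$ divides $\gamma(x)$. Therefore, by (7),
$$\sum_ib_i\,\#T_i-\sum_ib_i|T_i|=\frac1p\sum_x\nu(x)\gamma(x)=q\cdot\frac1p\sum_x\nu(x)\lfloor\gamma(x)/q\rfloor.$$
By the choice of $\nu$, the right-hand side is an integer multiple of $q$. So the congruence holds in $\sigma$.

Thus the given sequence is not a refutation. □

The Venn decomposition shows that little room is left for improvement.

**Theorem 2 (Upper bound).** *$\Phi_{r,p}$ has a refutation of cost at most $2^n+k+1$.*

*Proof.* Let $R_x$ be a term for the Venn region of pattern $x$. A single convex inference states that $\#R_x\ge0$ for all $x$, and that $\#A_I=\sum_{x\in A_I^\circ}\#R_x$ for all $I$. In an interpretation satisfying this inference and $\Phi_{r,p}$, the function $x\mapsto\#R_x$ would be an integer weighting with margins $m_I$. This contradicts Lemmas 2 and 3. □

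Finally, we can answer the question about rules.

**Theorem 3 (Inference rules).** *For every $\varepsilon>0$ there is an odd $r$ with the following property. For all sufficiently large primes $p$ and all $w$, every closed derivation of $\Phi_{r,p}$ by explicit rules of width at most $w$ has at least*
$$2^{(1-\varepsilon)n-w}$$
*rule applications. In particular, no set of explicit rules of bounded width refutes all unsatisfiable flat formulas in polynomially many applications.*

*Proof.* Choose $r$ with $H(1/(r+1))<\varepsilon$. Since $k\le(n+1)^r$, (6) gives $\beta-k\ge2^{(1-\varepsilon)n}$ for large $p$. Now apply Lemma 1 and Theorem 1, and recall that $\Phi_{r,p}$ has length $O(n^{r+1})$. □

**Example 4.** With intersections of at most three sets, the cost exceeds $2^{0.18n}$ for large $p$. With intersections of at most nine sets, it exceeds $2^{0.53n}$. □

## 6 Conic formulations

Lemma 4 also gives a result that mentions no proof system. Let $\mathcal M_{n,r}$ be the set of all vectors $(|A_I|)_{|I|\le r}$ arising from $n$ subsets of a finite universe. Equivalently, it is the set of margins of order at most $r$ of binary $n$-way contingency tables.

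**Definition 8 (Conic formulation).** A *conic formulation* of $\mathcal M$ with $s$ integer variables consists of a convex cone $C\subseteq\mathbb R^s\times\mathbb R^t$ and a linear map $\pi$ such that
$$\mathcal M=\pi\bigl(C\cap(\mathbb Z^s\times\mathbb R^t)\bigr).$$
□

There is no restriction on $t$ or on the complexity of $C$. Venn regions give a conic formulation of $\mathcal M_{n,r}$ with $2^n$ integer variables.

**Theorem 4 (Integer variables).**

* *a) For $r$, $p$ and $n$ as in Section 3, every conic formulation of $\mathcal M_{n,r}$ has at least $\beta$ integer variables.*
* *b) Every conic formulation of $\mathcal M_{N,2}$ has $2^{\Omega(\sqrt N)}$ integer variables.*

*Proof.* *a)* Suppose $s<\beta$. For each $x$, choose $G(x)\in C\cap(\mathbb Z^s\times\mathbb R^t)$ whose image under $\pi$ is the margin vector of a single element of pattern $x$. Apply Lemma 4 to the first $s$ coordinates of $G$.

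The point $\frac1p\sum_x\nu(x)G(x)$ lies in $C$, and its first $s$ coordinates are integers. Its image is the margin vector of $\nu/p$. Hence, some integer weighting $\mu$ has the same margins as $\nu/p$.

Define the $z_J$ by (5) and put $u=0$. Lemma 3, applied to $\nu/p$, shows that (3) and (4) hold. Applied to $\mu$, it then gives $\mu(y)=1/p$, which is a contradiction.

*b)* For large $N$, Bertrand's postulate gives an odd prime $p$ such that $n=4p-1$ satisfies $n+\binom n2\le N$ and $n=\Omega(\sqrt N)$. Name $n$ of the sets $A_i$, and $\binom n2$ others $D_{ij}$. The homogeneous linear equations
$$|D_{ij}|=|D_{ij}\cap A_i|=|D_{ij}\cap A_j|=|A_i\cap A_j|$$
hold exactly when $D_{ij}=A_i\cap A_j$. Impose them on the cone, and read $|A_i\cap A_j\cap A_l|$ as $|D_{ij}\cap A_l|$. This gives a conic formulation of $\mathcal M_{n,3}$ with the same integer variables, and *a)* applies. □

## 7 Conditional terms

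In the proof of Theorem 1, the sets $T^\circ$ are fixed before $y$ is chosen. In this section we show that the lower bound disappears if integer variables can influence which sets are measured.

### 7.1 A polynomial-time inference scheme

**Definition 9 (Conditional terms and bounded formulas).** If $\ell$ is an integer variable, the *conditional term* $sel(\ell;T_1,\dots,T_q)$ denotes $T_\ell$ when $1\le\ell\le q$, and $\emptyset$ otherwise. Terms are stored with shared subterms.

A flat formula is *bounded* if, for some constant $B\ge1$, each set variable $A$ has exactly one constraint $size(A,m)$, and $m\le B$ occurs in $\Phi_{\mathsf Z}$. □

The formulas $\Phi_{r,p}$ are bounded. We use the following result, whose proof is recalled in Appendix A.

**Lemma 5 (Eisenbrand and Shmonin 2006).** *If $b\in\mathbb N^D$ is a nonnegative integer combination of vectors in $\mathbb N^D$, then it is such a combination of at most $\sum_i\log_2(b_i+1)$ of them, with coefficients at most $\max_ib_i$.*

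**Theorem 5 (Completeness with conditional terms).** *Given a bounded flat formula $\Phi$, one can compute in polynomial time:*

* *a sequence of sound inferences with conditional terms, each having at most four sizes and no element variables;*
* *a quantifier-free formula $\Theta$ of linear integer arithmetic, which follows from $\Phi$ and these inferences in every interpretation.*

*The formula $\Theta$ is satisfiable if and only if $\Phi$ is. In particular, if $\Phi$ is unsatisfiable, the inferences form a refutation of polynomial cost.*

*Proof.* Let $A_1,\dots,A_N$ be the set variables, with sizes $m_1,\dots,m_N$. Put $t=\lceil(N+1)\log_2(NB+1)\rceil$. For a term $R$, write
$$v(R)=(v_0,\dots,v_N)=(\#R,\#(R\cap A_1),\dots,\#(R\cap A_N)).$$

Call a vector *admissible* if $0\le v_i\le v_0$ for all $i$, and:

* $\max(v_a,v_b)\le v_c\le v_a+v_b$ for each constraint $un(A_a,A_b,A_c)$;
* $v_a+v_b-v_0\le v_c\le\min(v_a,v_b)$ for each constraint $inters(A_a,A_b,A_c)$;
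* $v_a+v_b\le v_0$ for each constraint $A_a\parallel A_b$.

For $v=v(R)$, each of these inequalities is a sound inference with at most four sizes.

*Construction.* We start with $\Theta=\Phi_{\mathsf Z}$. When a size is first used, an inference names it by a fresh integer variable; the name of $\#A_i$ is $m_i$. Each inferred constraint is added to $\Theta$ with names in place of sizes.

Let $R=A_1\cup\dots\cup A_N$ and $b=v(R)$. Infer that $b$ is admissible and that $b_i=\#A_i$ for $i\ge1$. Infer also the union bound for each binary union in $R$. Now $\Theta$ implies $0\le b_i\le NB$ for all $i$.

We proceed in stages $j=0,\dots,N$. After stage $j$ there are terms $R_1,\dots,R_t$ such that $\Theta$ implies the following:

1. $b$ is a nonnegative integer combination of the vectors $v(R_l)$.
2. Each $v(R_l)$ is admissible and has entries at most $NB$.
3. Each $v(R_l)$ satisfies $v_i\in\{0,v_0\}$ for $1\le i\le j$.

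For stage $0$, take every $R_l$ to be $R$.

At stage $j\ge1$, let $C_1,\dots,C_{2t}$ be the terms $R_l\cap A_j$ and $R_l\setminus A_j$. Infer that their vectors are admissible and that, coordinate by coordinate,
$$v(R_l)=v(R_l\cap A_j)+v(R_l\setminus A_j).$$
Infer also that $v_j=v_0$ for the first summand and that $v_j=0$ for the second.

If a sum of two admissible vectors has $v_i=0$, so do both summands. The same is true of $v_i=v_0$. Hence, the $2t$ terms $C_i$ satisfy conditions 1–3 for stage $j$.

To return to $t$ terms, take fresh integer variables $\ell_l$ and $\alpha_l$ for $1\le l\le t$. Let $\Delta$ state that
$$1\le\ell_l\le2t,\qquad0\le\alpha_l\le NB,\qquad b=\sum_{l=1}^t\alpha_l\,v(C_{\ell_l}).$$
Use fresh variables for the selected vectors, for the binary digits of the $\alpha_l$, and for the products of a digit with a coordinate. Then $\Delta$ is a quantifier-free linear formula of polynomial length in the names of the sizes.

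By Lemma 5, the inference $\Theta\Rightarrow\Delta$ is sound, and it mentions no size. Make this inference and add $\Delta$ to $\Theta$. Now redefine $R_l=sel(\ell_l;C_1,\dots,C_{2t})$. For each $i$, infer $\ell_l=i\Rightarrow v(R_l)=v(C_i)$, coordinate by coordinate. The new terms satisfy conditions 1–3.

There are $N$ stages, and each adds polynomially many symbols to $\Theta$. So the construction takes polynomial time.

*Correctness.* If $\Phi$ is satisfiable, then so is $\Theta$, by soundness. Conversely, take a solution of $\Theta$. After stage $N$, each $v(R_l)$ has the form $v_0\cdot(1,x)$ with $x\in\{0,1\}^N$. If $v_0>0$, admissibility says that an element of pattern $x$ violates no set constraint.

Write $b=\sum_l\alpha_lv(R_l)$. For each $l$, take $\alpha_lv_0$ new elements with the corresponding pattern. The resulting sets satisfy $\Phi_{\mathsf S}$ and have $|A_i|=b_i=m_i$. So $\Phi$ is satisfiable. □

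### 7.2 Discussion

Theorems 3 and 5 show that the answer to the question of Cristiá and Rossi depends on how rules may form new sets. Both theorems leave the work of the integer solver unmeasured, so Theorem 5 does not give a polynomial-time satisfiability test.

The lower bound does not cover rules that choose subsets of variable cardinality, or that use nested sets or relations. It also says nothing useful about inferences that mention about $n$ or more sizes and are neither convex nor modular.

The parameter $n$ counts the independent sets, which determine the number of Venn regions. In terms of the length $L$ of the formula, the case $r=3$ gives a bound of $2^{\Omega(L^{1/4})}$. The constant $B$ is exponential in $n$, and the proof uses this to keep the universe larger than the number of elements a solver can name.

## 8 Related work

Kuncak and Rinard (2007) use the theorem of Eisenbrand and Shmonin to encode quantifier-free set formulas with cardinality as arithmetic formulas of polynomial length. Their encoding treats all cardinalities in one global step, and so it escapes Theorem 3. The existence of a polynomial reduction is their result. What Theorem 5 adds is that, for bounded formulas, a reduction can be derived by sound inferences that mention four sizes at a time.

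Suter et al. (2011) use the structure of a formula to limit the regions that are generated. Bansal et al. (2018) introduce regions on demand and combine them with direct reasoning about membership. Both methods measure Boolean terms and relate their sizes by linear constraints, and Definition 4 is designed to allow such steps. The approximations of Levatich et al. (2020) can be more general arithmetic formulas, and we make no claim about them. We know of no earlier unconditional lower bound that allows arbitrary Boolean terms together with free set and arithmetic reasoning.

The theory of extended formulations gives exponential lower bounds on the number of inequalities needed to describe a polytope. Fiorini et al. (2015) prove one for the correlation polytope, whose points are the normalized sizes of pairwise intersections. Göös et al. (2018) come within a logarithmic factor of the best exponent in terms of the dimension. A recent preprint (arXiv:2612.35578) removes this factor, also for semidefinite formulations. Kwan et al. (2022) use a matrix that vanishes when an intersection size is a multiple of a given number, as our polynomial $dP^2$ does for distances. These results concern the difficulty of describing a convex hull. In Theorems 1 and 4 the convex hull is available at little or no cost, and the obstacle is integrality.

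Cevallos et al. (2018) prove polynomial lower bounds on the number of integer variables in formulations with a limited number of constraints. Lubin et al. (2022) bound the number of integer variables of general convex formulations by a parity argument on midpoints. Our division by $p$ is related to that argument, but it applies to cones and gives a bound exponential in $n$. It is well known that sets such as $\mathcal M_{n,r}$ can miss lattice points of their cones; see Bernstein and Sullivant (2017). Theorem 4 measures how many integer coordinates are needed to remove these holes.

The rank argument in Lemma 4 is not new. The matrix $W$ is the polynomial construction of Frankl and Wilson (1981). The least rank of a matrix such as $V$ is the minrank of Haemers (1979). The product inequality for the minranks of a graph and its complement appears in Peeters (1996). Alon (1998) and Lubetzky and Stav (2009) exploit the dependence of such ranks on the field. Our contribution is to turn that dependence into a short cardinality formula, and into an interpretation that survives every sufficiently cheap sequence of inferences.

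Finally, counting only the axioms of one operator, with the underlying reasoning free, is in the spirit of the lower bounds of Hrubeš (2007) for modal logics.

## 9 Concluding Remarks

In this paper we have proved that explicit inference rules of bounded width cannot decide set formulas with cardinality in polynomially many steps. On formulas of polynomial length with $2^n$ Venn regions they may need $2^{(1-\varepsilon)n}$ steps, whatever the strategy. Conditional terms remove this obstacle for bounded flat formulas.

Two questions remain. The first is whether pairwise intersections alone force a bound of $2^{\Omega(N)}$ in Theorem 4. The second is whether Theorem 5 holds for formulas without a bound on their cardinalities. It would also be worth testing whether a few conditional terms help a solver such as $\{log\}$ in practice.

## Appendix A Proofs

*Proof of Lemma 2.* By inclusion–exclusion, $c_{J,E}$ is the total weight of the patterns $x$ with $\{i\in J:x_i=1\}=E$. In particular, $0\le c_{J,E}\le m_\emptyset$.

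The expression $a_{J,E}$ is zero for $E=\{i\in J:y_i=0\}$, and it is at least one for every other $E\subseteq J$. For the first choice of $E$, (2) is exactly (5). For the other choices, (2) follows from (5) when $m_\emptyset\le B$, since $z_J$ and $c_{J,E}$ both lie in $[0,B]$.

Under (5), $z_J$ is the total weight of the patterns that differ from $y$ at every position of $J$. A pattern $x$ has this property for exactly $\binom{d(x,y)}j$ sets $J$ of size $j$. Therefore
$$\langle f\rangle=\sum_{j\le r}f_j\sum_x\mu(x)\binom{d(x,y)}j=\sum_x\mu(x)f(d(x,y)).$$
□

*Proof of Lemma 5.* Write $b=\sum_{v\in S}\alpha_vv$ with positive integer coefficients and $|S|$ minimum. No vector in $S$ is zero, so each $\alpha_v$ is at most $\max_ib_i$.

Every subset of $S$ has a sum lying coordinatewise between $0$ and $b$. If $2^{|S|}>\prod_i(b_i+1)$, two distinct subsets have the same sum. Removing their common part gives disjoint subsets $S_1$ and $S_2$ with equal sums, where we may assume that $S_1$ is nonempty.

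Subtract $\min_{v\in S_1}\alpha_v$ from each coefficient in $S_1$, and add it to each coefficient in $S_2$. This represents $b$ with fewer vectors, which is a contradiction. □
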